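# Estimating the accuracy of an ensemble of reduct-based classifiers from its own training table

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of evaluating a team of rough set classifiers without a testing table is considered. The $n$ training objects are independent and identically distributed, and there are $c$ decision classes. The $t$ subsets of attributes are fixed in advance or chosen on one half of the table, and the rules are generated from the whole table. It is proved that, for every method of filtering and voting based on the class counts of the matching rules, the accuracy of the trained team can be estimated from the same table with mean square error $O((tc\ln n)^7/n)$. The bound does not depend on the distribution or on the number of attributes or rules. For fixed $t$ and $c$ it is optimal up to the logarithmic factor, whereas cross-validation can have mean square error $\Omega(n^{-1/2})$ already for one agent. The result follows from a theorem on all classifiers which read the table through a sum in a finite abelian group. No stability is assumed. For fixed $t$ and $c$, the filtering threshold, the subteam and the voting method can consequently be chosen with expected loss of accuracy $O(n^{-1/2}\ln^{9/2}n)$.

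**Keywords:** Rough sets, approximate reduct, voting, error estimation, cross-validation.

## 1. Introduction

A subset of attributes divides a decision table into indiscernibility classes [14], and each class yields a decision rule. Wróblewski [18] built classifying agents from such subsets, discarded the rules of confidence below a threshold $\alpha$, and let a team of agents vote. Every stage of this construction needs the accuracy of a trained classifier on unseen objects. In [18] single agents are ranked by a heuristic predictive measure, teams are evaluated on a withheld quarter of the data, and $\alpha$ is left to experiment. We ask whether the training table itself can give this accuracy almost as precisely as an independent testing table of the same size, that is, with mean square error close to $1/n$.

The classical tool is the leave-one-out estimate. Its mean square error is $O(1/n)$ for rules using a bounded number of neighbours [15]. For the majority rule on a fixed partition it is $O(n^{-1/2})$, and this order is attained [5, Chapter 24]. The order $n^{-1/2}$ was also obtained for a class of potential function rules [6]. We know of no better distribution-free rate for these two kinds of rules, by any estimator, when the number of classes of the partition and the dimension are unrestricted. An estimate with nearly the optimal rate is available for a randomized rule based on one attribute [16]. The limits of cross-validation are studied in [11]. Bounds based on uniform stability [3], [12] do not help here, since one object may change the answer of an agent. Finally, some classifiers admit no accurate estimate at all [7].

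Our approach uses a different property of a team: its answer for a given object depends on the table only through a few sums. We split such a classifier into nearly orthogonal components. Each component is a stable function multiplied by a factor which may be very unstable, but is known and is common to all tested objects. An object is left out of the stable part and kept in the common factor.

Additive classifiers and two lower bounds are presented in Section 2. The main result, Theorem 3.1, is proved in Section 3. It is applied to the choice of $\alpha$ and of the team in Section 4.

## 2. Additive classifiers

Let $\mathcal Z$ be the set of possible objects. An object $z$ has values of attributes from a set $A$ and a decision $d(z)\in V_d$, where $|V_d|=c$. The training table $U$ is a list of $n\ge2$ independent objects with an unknown distribution $P$. All maps are measurable, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes positive absolute constants.

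The *class counts* of $z$ for $R\subseteq A$ are the $c$ numbers of training objects which agree with $z$ on $R$ and have a given decision. As in [18], the agent $(R,\alpha)$ answers with the most frequent of these decisions if its share is at least $\alpha$. Ties are broken in a fixed order. If the share is smaller, or no object agrees with $z$, the answer is $\emptyset$. The *accuracy* of a trained classifier is the probability, with $U$ held fixed, that it answers $d(z)$ for a new object $z$.

**Definition 2.1.** An **additive score** over a finite abelian group $G$ consists of maps $v_z:\mathcal Z\to G$ and $f_z:G\to\mathbb R^q$, for $z\in\mathcal Z$, with $\|f_z(y)\|\le1$ for all $y$. For a list $T$ of objects put $v_z(T)=\sum_{x\in T}v_z(x)$. The **value** of the score is

$$L(U)=\int f_z(v_z(U))\,dP(z).$$

A classifier is **additive** over $G$ if the indicator of its correct answer for $z$ has the form $f_z(v_z(U))$. Then $L(U)$ is its accuracy.

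There are two main examples.

1. A team based on $R_1,\dots,R_t$ may answer by any function of the attribute values of $z$ and its $tc$ class counts. It is additive over $\mathbb Z_{n+1}^{tc}$. This covers arbitrary filters on support and confidence, weighted voting and generalized decisions.
2. A potential function rule for decisions $\pm1$ answers with the sign of $\sum_{x\in U}K(z,x)d(x)$. If the kernel $K$ has integer values in $[-M,M]$, the rule is additive over $\mathbb Z_{2nM+1}$.

The first lower bound is a variant of the tie example for majority rules in [5].

**Theorem 2.1.** *Let $4\mid n$, $V_d=\{1,2\}$ and $P(d=1)=3/4$. For the agent $(\emptyset,3/4)$, cross-validation with any number of equal folds, from $2$ to $n$, has mean square error at least $n^{-1/2}/C$.*

**Proof:**
With probability at least $n^{-1/2}/C$, exactly $3n/4$ objects have decision 1. Condition on this event. The accuracy is then $3/4$.

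Let $\theta$ be the share of decision 1 in a fold. The agent trained on the other folds answers 1 if $\theta\le3/4$, and $\emptyset$ otherwise. Since $\mathbb E\theta=3/4$, the estimate has conditional bias of size at least $\frac34\Pr(\theta>3/4)$.

The number of decisions 1 in the fold is hypergeometric with variance at least $3/16$. It is distributed as a sum of independent Bernoulli variables [17], so its centred version $\xi$ satisfies $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2+\mathbb E\xi^2\le9(\mathbb E\xi^2)^2$. Hölder's inequality gives $\Pr(\xi>0)\ge(\mathbb E\xi^2)^2/(4\mathbb E\xi^4)\ge1/36$. □

The second bound, in the spirit of the algebraic examples of [7], shows that the size of $G$ matters.

**Theorem 2.2.** *For every $n\ge2$ there is a classifier, additive over a group with $\ln|G|\le2n\ln(2n^2)$, for which every estimate of accuracy has mean square error at least $1/32$ under some $P$.*

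**Proof:**
Take a prime $p\in[n^2,2n^2]$. Let the only attribute $a$ be uniform on $\mathbb F_p$ and let $d=g(a)$. Here $g$ is drawn uniformly from the polynomials of degree at most $n$ whose coefficient $b$ of degree $n$ is 0 or 1.

With probability at least $1/2$ the training values of $a$ are distinct. The classifier then uses the interpolating polynomial of degree below $n$. Its accuracy is 1 if $b=0$, and $n/p\le1/2$ if $b=1$. Given such a table, both cases are equally likely. Hence the mean square error, averaged over $g$, is at least $\frac12\cdot\frac1{16}$.

Identify objects with elements of $\mathbb F_{p^2}$. As $p>n$, the first $n$ power sums determine the table up to order. Thus the classifier is additive over $\mathbb F_{p^2}^{\,n}$. □

## 3. Estimation of accuracy

**Theorem 3.1.** *For every additive score over $G$ there is a function $\hat L$ of the training table such that, for every $P$,*

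$$\mathbb E\|\hat L(U)-L(U)\|^2\le \frac{C\ln^7(n|G|)}{n}.\tag{1}$$

*The same holds if, for a fixed $G$, the maps $v_z,f_z$ are chosen as arbitrary functions of the first $\lfloor n/2\rfloor$ objects.*

For teams the bound is $C(tc\ln n)^7/n$. For potential function rules with integer kernels it is $C\ln^7(nM)/n$, in any dimension. The order $1/n$ cannot be improved, because the accuracy of a constant classifier is an unknown Bernoulli parameter. By Theorem 2.2, the exponent 7 in (1) cannot be replaced by a number below 1.

The second statement follows from the first: condition on the first half, absorb its sum into $f_z$, and use the remaining objects. We now construct the estimate and give three lemmas.

Put $h=\lceil\ln(n|G|)\rceil+1$, so that $h\ge2$ and $n,|G|\le e^h$. If $n<10h^2$, take $\hat L=0$. Otherwise put

$$m=\lfloor n/5\rfloor,\quad m'=\lfloor m/h^2\rfloor,\quad k=10h,\quad r=\sqrt{40h^3},\quad\sigma=35r\sqrt h,\quad r_1=6(k+1)\sigma .$$

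Note that $m\ge8$, $m'\ge m/(2h^2)$ and $r_1^2\le Ch^6$. Select by position four disjoint parts of $U$: a list of $m$ pairs $(X_j,X_j')$, and three lists $B,B',T$ of $m$ objects each. The score itself still uses all of $U$.

A *wave* is a function $\chi:\mathcal Z\to\mathbb C$ with $|\chi|=1$. We write $\chi(T)=\prod_{x\in T}\chi(x)$. Each character $\gamma$ of $G$ gives a wave $\chi_{z,\gamma}=\gamma\circ v_z$, and $\gamma(v_z(T))=\chi_{z,\gamma}(T)$. Expand $f_z=\sum_\gamma\hat f_z(\gamma)\gamma$. By Parseval's identity,

$$\sum_\gamma\|\hat f_z(\gamma)\|\le e^{h/2}.\tag{2}$$

The estimate is computed in four steps. The first combines a random projection [10] with shifted grids [4].

1. **Bands.** For $j=0,\dots,k$ take the grid of cubes of side $(k+1)\sigma$ in $\mathbb R^k$, shifted by $(j\sigma,\dots,j\sigma)$. Each coordinate of a point is closer than $\sigma/2$ to a wall of at most one grid. So there is a least $j$ for which the point is at least $\sigma/2$ away from all walls. The *band* of the point consists of this $j$, called its *colour*, and the cube of grid $j$ containing the point.

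   Draw an independent $k\times2m$ matrix $\Gamma$ of independent standard normal variables. The band of a wave $\chi$ is the band of $\Gamma\mathbf x(\chi)$, where
   $$\mathbf x(\chi)=\big(\chi(X_j)\overline{\chi(X_j')}\big)_{j\le m}\in\mathbb C^m=\mathbb R^{2m}.$$

2. **Carriers.** List the waves $\chi_{x,\gamma}$, $x\in B$, in a fixed order. The *carrier* $\kappa_s$ of a band $s$ is the first of them lying in $s$. If there is none, put $\kappa_s=0$.

3. **Components.** For an object $z$ let $D_j=v_z(X_j)-v_z(X'_j)$. Let $Q_z$ be the probability distribution on characters proportional to $\prod_{j\le m'}\frac14|1+\gamma(D_j)|^2$. Put
   $$\lambda_{z,s}(\gamma)=\sum_{\gamma':\ \chi_{z,\gamma'}\text{ lies in }s}Q_z(\gamma'\bar\gamma),\qquad f_{z,s}=\sum_\gamma\lambda_{z,s}(\gamma)\hat f_z(\gamma)\gamma .$$
   Then $\sum_s\lambda_{z,s}(\gamma)=1$ and $\sum_sf_{z,s}=f_z$.

4. **Estimate.** Return $\hat L=\sum_s\hat L_s$, where
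   $$\hat L_s=\frac1{m^2}\sum_{z\in T}\sum_{x\in B'}\kappa_s(z)\overline{\kappa_s(x)}\,f_{z,s}\big(v_z(U)-v_z(z)+v_z(x)\big).\tag{3}$$

In (3) the tested object $z$ is replaced by a second copy of a training object $x$. The copy stands in for a fresh object, as in sample amplification [1]. The carriers undo the unstable part of this replacement. Taking the real part and averaging over $\Gamma$ cannot increase the mean square error, so it suffices to analyse this randomized estimate.

The components may have large Fourier coefficient sums. The first lemma shows that their total mean square is nevertheless bounded on average. Its proof uses the windowed Fourier transform [9], and applies hypercontractivity to the level sets of a short message, as in [8].

**Lemma 3.1.** *For every $z$ there is a variable $\Xi_z$, determined by $P$ and the pairs, with $\mathbb E\,\Xi_z\le e^3$, such that for every $\Gamma$ and every $y\in G$*

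$$\sum_s\mathbb E_{T'}\|f_{z,s}(y+v_z(T'))\|^2\le4\Xi_z.\tag{4}$$

*Here $T'$ is a list of $m-1$, or of $m$, fresh independent objects.*

**Proof:**
The case of $m$ objects follows by conditioning on one of them. We omit the index $z$. Let $p$ be the distribution of $v(T')$ for $m-1$ objects. With the pairs fixed, let $\pi$ be the distribution of $\sum_{j\le m'}b_jD_j$ for independent uniform bits $b_j$. Put

$$G_0=\{u:\pi(u)\ge|G|^{-2}\},\qquad\Xi=\sum_{y\in G}\max_{u\in G_0}p(y+u).$$

The set $G_0$ is nonempty, so $\Xi\ge1$.

Let $w=\pi/(\sum_u\pi(u)^2)^{1/2}$ and $\tilde w(\gamma)=\sum_uw(u)\overline{\gamma(u)}$. The numbers $|\tilde w(\gamma)|^2/|G|$ are proportional to $Q(\gamma)$ and sum to 1, so they equal $Q(\gamma)$. Put $\varphi_y(u)=w(u)f(y+u)$. Let $\Pi_s$ be the orthogonal projection, in $\ell_2(G)$, onto the span of the characters whose waves lie in $s$. Then

$$f_s(y)=\sum_uw(u)\,(\Pi_s\varphi_{y-u})(u).\tag{5}$$

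Indeed, for $f=\gamma$ we have $(\Pi_s\varphi_{y-u})(u)=\gamma(y)|G|^{-1}\sum_{\gamma'}\tilde w(\gamma'\bar\gamma)(\gamma'\bar\gamma)(u)$, where $\gamma'$ runs over these characters. Summing against $w(u)$ gives $\lambda_s(\gamma)\gamma(y)$, and (5) follows by linearity.

Let $\mathcal E(y,u)=\sum_s\|(\Pi_s\varphi_y)(u)\|^2$. By orthogonality, $\sum_u\mathcal E(y,u)\le1$ for every $y$. Since $\sum_u\pi(u)^2\ge1/|G|$, we also have $\sum_{u\notin G_0}w(u)^2\le1/|G|$. Split (5) according to whether $u\in G_0$, and apply the Cauchy–Schwarz inequality to both parts:

$$\sum_s\|f_s(y)\|^2\le2\sum_{u\in G_0}\mathcal E(y-u,u)+2.$$

The mean of the right side under any translate of $p$ is at most $2\Xi+2$. This proves (4).

It remains to bound $\mathbb E\,\Xi$. By the definition of $G_0$,

$$\Xi\le e^2\sum_y\Big(\sum_u\pi(u)p(y+u)^h\Big)^{1/h}.\tag{6}$$

Generate $T'$ by drawing $m-1$ fresh pairs and choosing one member of each by a uniform bit. For the rest of this proof, denote their differences by $D_{m'+1},\dots,D_\ell$, where $\ell=m'+m-1$. Then $v(T')=y_0-\sum_{j>m'}b_jD_j$, with $y_0$ determined by the fresh pairs.

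Let $F_y(b)$ be the indicator of $\sum_{j\le\ell}b_jD_j=y$, and let $W=\{1,\dots,m'\}$. Then $p(y+\sum_{j\in W}b_jD_j)$ is the mean, over the fresh pairs, of $\mathbb E_b(F_{y_0-y}\mid b_W)$. Minkowski's inequality in (6) gives

$$\mathbb E\,\Xi\le e^2\,\mathbb E\sum_y\big\|\mathbb E_b(F_y\mid b_W)\big\|_{L_h}.$$

The $D_j$ are independent and identically distributed. We may therefore replace $W$ by a uniformly random $m'$-element subset of $\{1,\dots,\ell\}$, and then fix all $D_j$. For every set $J$ we have $\Pr(J\subseteq W)\le(m'/\ell)^{|J|}\le h^{-2|J|}$.

Bonami's inequalities [2], [13, Chapter 9] state that a real function $F$ of uniform bits, with Walsh coefficients $\hat F(J)$, satisfies

$$\|F\|_{L_h}^2\le\sum_J(h-1)^{|J|}\hat F(J)^2,\qquad\sum_J\varepsilon^{|J|}\hat F(J)^2\le\|F\|_{L_{1+\varepsilon}}^2$$

for $h\ge2$ and $0\le\varepsilon\le1$. Conditioning on $b_W$ retains exactly the coefficients with $J\subseteq W$. Hence

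$$\mathbb E_W\|\mathbb E_b(F_y\mid b_W)\|_{L_h}^2\le\sum_Jh^{-|J|}\hat F_y(J)^2\le(\mathbb E_bF_y)^{2h/(h+1)}.$$

The numbers $\mathbb E_bF_y$ sum to 1. By concavity, $\sum_y(\mathbb E_bF_y)^{h/(h+1)}\le|G|^{1/(h+1)}\le e$. Thus $\mathbb E\,\Xi\le e^3$. □

For the analysis only, define the distance $\rho$ between waves by

$$\rho(\chi,\chi')^2=m\Big(1-\Big|\int\chi\overline{\chi'}\,dP\Big|^2\Big)=\tfrac12\,\mathbb E\|\mathbf x(\chi)-\mathbf x(\chi')\|^2,$$

where the waves are held fixed in the expectation. The second form gives the triangle inequality. Put $a_{z,s}(\gamma)=\lambda_{z,s}(\gamma)\|\hat f_z(\gamma)\|$. Write $s\sim s'$ if $s,s'$ are different bands of the same colour.

The next lemma says that, apart from a negligible weight, such bands contain distant waves, and each band is close to its carrier.

**Lemma 3.2.** *For any fixed $z,z'$, each of the following sums has expectation at most $5e^{-6h}$:*

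$$\beta_{z,z'}=\sum_{s\sim s'}\sum_{\gamma,\delta}a_{z,s}(\gamma)\,a_{z',s'}(\delta)\,e^{-\rho(\chi_{z,\gamma},\chi_{z',\delta})^2/4},$$

$$\varepsilon_z=\sum_{s:\kappa_s\ne0}\ \sum_{\gamma:\ \rho(\chi_{z,\gamma},\kappa_s)>2r_1}a_{z,s}(\gamma).$$

**Proof:**
We first establish three facts.

a) *If $\rho=\rho(\chi_{z,\gamma},\chi_{z,\gamma'})>r$, then $\mathbb E\,Q_z(\gamma'\bar\gamma)\le e^{-10h}$.* The normalizing sum in Step 3 is at least 1, because of the trivial character. The $m'$ factors of the product are independent, with mean $1-\rho^2/(2m)$. So the expectation is at most $e^{-\rho^2/(4h^2)}$.

b) *Two fixed waves at distance $\rho\le3r$ lie in bands $s\sim s'$ with probability at most $2e^{-10h}$.* Let $\Delta=\|\mathbf x(\chi)-\mathbf x(\chi')\|$. Then $\Delta^2/4$ is a sum of independent variables in $[0,1]$ with total mean $\rho^2/2$. Therefore, for any value of $\rho$,

$$\mathbb Ee^{\Delta^2/4}\le e^{\rho^2},\qquad\mathbb Ee^{-\Delta^2/4}\le e^{-\rho^2/4}.\tag{7}$$

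So $\Pr(\Delta>7r)\le e^{-3r^2}\le e^{-10h}$. Given the pairs, the $k$ coordinate differences of the projected points are independent $N(0,\Delta^2)$ variables. For $s\sim s'$, one of them must have absolute value at least $\sigma$. When $\Delta\le7r$, this has probability at most $2ke^{-12.5h}\le e^{-10h}$.

c) *Two fixed waves at distance $\rho>r_1$ lie in the same band with probability at most $2e^{-10h}$.* By (7), $\Pr(\Delta<\rho/2)\le e^{-3\rho^2/16}\le e^{-10h}$. When $\Delta\ge\rho/2$, each coordinate difference has absolute value at most $(k+1)\sigma$ with probability at most $(k+1)\sigma/\Delta\le1/3$. All $k$ of them do so with probability at most $3^{-10h}$.

Now regard $\lambda_{z,s}(\gamma)$ as the probability that $\chi_{z,\gamma'}$ lies in $s$, when $\gamma'$ is drawn with probabilities $Q_z(\gamma'\bar\gamma)$. Draw $\delta'$ from $\delta$ in the same way, independently. By a), each wave moves by more than $r$ with overall probability at most $e^{-9h}$.

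In $\beta_{z,z'}$, the pairs $\gamma,\delta$ whose waves are more than $r$ apart contribute at most $e^{h-r^2/4}\le e^{-7h}$, by (2). For any other pair, either one of the waves moves by more than $r$, or the new waves are within $3r$. Apply b) to the at most $e^{2h}$ pairs $\gamma',\delta'$. The probability of obtaining $s\sim s'$ is at most $2e^{-9h}+2e^{-8h}$. By (2), $\mathbb E\beta_{z,z'}\le5e^{-7h}$.

A contribution to $\varepsilon_z$ requires that the wave moves by more than $r$, or that $\chi_{z,\gamma'}$ shares a band with a wave $\chi_{x,\delta}$, $x\in B$, at distance above $r_1$. Condition on $B$, which is independent of the pairs and $\Gamma$. Apply c) to the at most $e^{3h}$ possibilities. This gives $\mathbb E\varepsilon_z\le e^{h/2}(e^{-9h}+2e^{-7h})$. □

The last lemma is a version of the classical leave-one-out calculation [15], [6]. Write $T=(Z_1,\dots,Z_m)$, and let $\mathbb E_i$ denote averaging over $Z_i$.

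**Lemma 3.3.** *Let $g_z(T)$ be bounded, vector-valued and symmetric in $T$. Let $g^i_z=\mathbb E_ig_z$, computed with $z$ fixed, and put $\iota=\int\mathbb E\|g_z-g_z^1\|^2dP(z)$. Then*

$$\mathbb E\Big\|\frac1m\sum_ig^i_{Z_i}-\int g_z\,dP(z)\Big\|^2\le\frac2m\int\mathbb E\|g_z\|^2dP(z)+4\iota .$$

**Proof:**
Let $u_i=g^i_{Z_i}-\int g^i_z\,dP(z)$. Then $\mathbb E_iu_i=0$ and $\mathbb E\|u_i\|^2\le\int\mathbb E\|g_z\|^2dP$. For $i\ne j$, the identities $\mathbb E_iu_i=\mathbb E_ju_j=0$ give

$$\mathbb E\langle u_i,u_j\rangle=\mathbb E\langle u_i-\mathbb E_ju_i,\ u_j-\mathbb E_iu_j\rangle .$$

Averaging and centring are contractions in $L_2$, so $\mathbb E\|u_i-\mathbb E_ju_i\|^2\le\iota$. Thus $\mathbb E\|\frac1m\sum_iu_i\|^2\le\frac1m\int\mathbb E\|g_z\|^2dP+\iota$. The remaining term is $\frac1m\sum_i\int(g^i_z-g_z)\,dP$, whose mean square is at most $\iota$. □

**Proof of Theorem 3.1:**
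Put $L_s=\int f_{z,s}(v_z(U))\,dP(z)$ and $Y_s=\hat L_s-L_s$. Then $\hat L-L=\sum_sY_s$, and the series converges absolutely by (2). Let $\mathcal G$ denote $\Gamma$ together with all objects outside $T$. Put $y_z=v_z(U)-v_z(T)$, which is determined by $z$ and $\mathcal G$.

*Different bands.* Both $\hat L_s$ and $L_s$ are averages of terms

$$\theta\, f_{z,s}\Big(y+\sum_{l\ne i}v_z(Z_l)\Big),\qquad|\theta|\le1.$$

Here $z$ is $Z_i$ or an integration variable, and $\theta,y$ depend only on $\mathcal G,z,Z_i$. For $L_s$ we take $i=1$.

Consider two such terms, with data $(z,s,i)$ and $(z',s',j)$. Condition on $\mathcal G,z,z',Z_i,Z_j$ and expand both terms in characters. At least $m-2$ objects of $T$ remain independent, and

$$\Big|\int\chi\overline{\chi'}\,dP\Big|^{m-2}=\big(1-\rho(\chi,\chi')^2/m\big)^{(m-2)/2}\le e^{-\rho(\chi,\chi')^2/4}.$$

So the absolute values of the conditional mean inner products, summed over $s\sim s'$, are at most $\beta_{z,z'}$. The pair $(z,z')$ is independent of $\mathcal G$. Lemma 3.2 therefore gives $\sum_{s\sim s'}|\mathbb E\langle Y_s,Y_{s'}\rangle|\le20e^{-6h}$. There are $k+1$ colours, so

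$$\mathbb E\|\hat L-L\|^2\le(k+1)\Big(\sum_s\mathbb E\|Y_s\|^2+20e^{-6h}\Big).\tag{8}$$

It remains to show that $\sum_s\mathbb E\|Y_s\|^2\le Ch^6/n$.

*Bands without a carrier.* Here $Y_s=-L_s$. Say that $z$ *meets* $s$ if some $\chi_{z,\gamma}$ lies in $s$, and let $p_s=P\{z:z\text{ meets }s\}$. If $z$ does not meet $s$, then $f_{z,s}=0$. Hence

$$\|L_s\|^2\le p_s\int\|f_{z,s}(v_z(U))\|^2dP(z).$$

Let $p_z^*$ be the largest $p_s$ over the bands without a carrier met by $z$, or 0 if there are none. An object meets at most $e^h$ bands. Given the pairs and $\Gamma$, a band has no carrier with probability $(1-p_s)^m$. Thus, conditionally, $\Pr(p^*_z>\tau)\le e^{h-m\tau}$ and $\mathbb Ep_z^*\le(h+1)/m$. By (4),

$$\mathbb E\sum_{s:\kappa_s=0}\|Y_s\|^2\le\int\mathbb E(4\Xi_zp_z^*)\,dP(z)\le Ch/n.\tag{9}$$

*Stability within a band.* From now on $s$ runs over the bands with a carrier. For $y\in G$ put

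$$g_{z,s,y}(T)=\overline{\kappa_s(T)}\,f_{z,s}(y+v_z(T)).$$

We use the orthogonal (Hoeffding) decomposition of functions of $T$ by degree [13, Chapter 8]. For a symmetric function $g$ with parts $g^{=j}$, and for $D=12r_1^2$,

$$\mathbb E\|g-\mathbb E_1g\|^2=\sum_j\frac jm\,\mathbb E\|g^{=j}\|^2\le\frac Dm\,\mathbb E\|g\|^2+\mathbb E\|g^{>D}\|^2.\tag{10}$$

The function $g_{z,s,y}$ is a combination of the products $\psi(T)$, where $\psi=\chi_{z,\gamma}\bar\kappa_s$, with coefficients of norm $a_{z,s}(\gamma)$. The variance of $\psi$ is $\rho^2/m$, where $\rho=\rho(\chi_{z,\gamma},\kappa_s)$. Write each factor of $\psi(T)$ as its mean plus its centred part. This shows that the squared $L_2$ norms of the parts of $\psi(T)$ are the probabilities of the binomial distribution with parameters $m$ and $\rho^2/m$.

If $\rho\le2r_1$, the part of degree above $D$ therefore has squared norm at most $e^{(e-1)\rho^2-D}\le e^{-4r_1^2}$. In every case its norm is at most 1. By the triangle inequality and (2),

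$$\sum_s\big(\mathbb E_T\|g_{z,s,y}^{>D}\|^2\big)^{1/2}\le e^{h/2-2r_1^2}+\varepsilon_z .$$

Combining this with (4) and (10), we obtain for all $y$ simultaneously

$$\sum_s\mathbb E_T\|g_{z,s,y}-\mathbb E_1g_{z,s,y}\|^2\le I_z:=\frac{4D\,\Xi_z}m+\big(e^{h/2-2r_1^2}+\varepsilon_z\big)^2.\tag{11}$$

Since $\varepsilon_z\le e^{h/2}$, Lemmas 3.1 and 3.2 give $\mathbb EI_z\le Ch^6/n$. The variable $I_z$ is determined by the pairs, $\Gamma$ and $B$.

*Replacement by a fresh object.* Let $\tilde L_s$ be (3) with the average over $x\in B'$ replaced by an integral with respect to $P$. For $g_z=g_{z,s,y_z}$ we have

$$\overline{\kappa_s(T)}\,\tilde L_s=\frac1m\sum_ig^i_{Z_i},\qquad\overline{\kappa_s(T)}\,L_s=\int g_z\,dP(z).$$

The common factor has modulus 1. Apply Lemma 3.3 conditionally on $\mathcal G$ and sum over $s$. By (4) and (11),

$$\mathbb E\sum_s\|\tilde L_s-L_s\|^2\le\int\mathbb E\big(8\Xi_z/m+4I_z\big)\,dP(z)\le Ch^6/n.\tag{12}$$

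*Replacement by a training object.* Put

$$\Psi_z(x,y)=\sum_s\mathbb E_T\big(\|g_{z,s,y}-\mathbb E_1g_{z,s,y}\|^2\ \big|\ Z_1=x\big).$$

By (4), $0\le\Psi_z\le16\Xi_z$. By (11), $\int\Psi_z(x,y)\,dP(x)\le I_z$ for every $y$. Jensen's inequality, applied to both averages in (3), gives

$$\mathbb E\Big(\sum_s\|\hat L_s-\tilde L_s\|^2\ \Big|\ \mathcal G\Big)\le\int\frac1m\sum_{x\in B'}\Psi_z(x,y_z)\,dP(z).$$

The element $y_z$ depends on $B'$, but the function $\Psi_z$ does not. We bound the integrand by its maximum over $y$. Let $H_y=\sum_{x\in B'}\Psi_z(x,y)/(16\Xi_z)$. Given the pairs, $\Gamma$ and $B$, this is a sum of independent variables in $[0,1]$. Hence

$$\mathbb E_{B'}\max_yH_y\le\ln\sum_y\mathbb E_{B'}e^{H_y}\le h+\frac{2mI_z}{16\Xi_z}.$$

It follows that

$$\mathbb E\sum_s\|\hat L_s-\tilde L_s\|^2\le\int\mathbb E\big(16h\Xi_z/m+2I_z\big)\,dP(z)\le Ch^6/n.\tag{13}$$

By (9), (12) and (13), the sum over all bands in (8) is at most $Ch^6/n$. As $k=10h$, this proves (1). □

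## 4. Choice of the threshold and the team

Let $R_1,\dots,R_t$ be fixed in advance or computed from the first half of $U$. Let $\mathcal F$ be a fixed nonempty family of voting methods $\Phi:(V_d\cup\{\emptyset\})^t\to V_d\cup\{\emptyset\}$. Selection of a subteam is included, since $\Phi$ may ignore some agents. Let $L(\alpha,\Phi)$ be the accuracy of the agents $(R_i,\alpha)$, trained on all of $U$ and combined by $\Phi$.

**Theorem 4.1.** *Let $N=\min(|\mathcal F|,(c+1)^t)$. There are estimates $\hat L(\alpha,\Phi)$, computed from $U$ alone, such that for every $P$*

$$\mathbb E\max_{\alpha\in[0,1],\,\Phi\in\mathcal F}|\hat L(\alpha,\Phi)-L(\alpha,\Phi)|^2\le\eta^2,\qquad\eta^2=\frac{CNt^8c^7\ln^9n}{n}.$$

*A pair $(\hat\alpha,\hat\Phi)$ maximizing the estimate satisfies*

$$\mathbb E\Big(\max_{\alpha,\Phi}L(\alpha,\Phi)-L(\hat\alpha,\hat\Phi)\Big)\le2\eta .$$

The choice is thus compared with the one that an unlimited testing table would give for the same trained rules.

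**Proof:**
We use the dyadic argument of Rademacher and Menshov. List in increasing order all fractions in $[0,1]$ with denominator at most $n$. Repeat the last one to obtain $\alpha_0\le\dots\le\alpha_{2^J}$, where $J\le C\ln n$. Any $\alpha$ filters the same rules as the least $\alpha_i\ge\alpha$.

For threshold $\alpha_i$, write the indicator of a correct answer as $\langle\xi_i,w_\Phi\rangle$. Here $\xi_i$ depends only on the $t$ answers and on $d(z)$, with $\|\xi_i\|^2\le N_1$, $\|w_\Phi\|^2\le N_2$ and $N_1N_2=N$. One of the following two choices does this.

- The vector $\xi_i$ lists the indicators for all $\Phi\in\mathcal F$, and $w_\Phi$ is a coordinate vector. Then $N_1=|\mathcal F|$ and $N_2=1$.
- The vector $\xi_i$ is the coordinate vector indexed by the answers and the decision, and $w_\Phi$ marks the combinations on which $\Phi$ is correct. Then $N_1=1$ and $N_2=(c+1)^t$.

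As $i$ grows, each agent changes its answer at most once, so $\xi_i$ changes at most $t$ times. Form one long vector whose blocks are $\xi_0$ and all differences

$$\xi_{(j+1)2^l}-\xi_{j2^l},\qquad0\le l\le J,\quad0\le j<2^{J-l}.$$

For each $l$ at most $t$ differences are nonzero. The squared norm of the long vector is therefore at most $N_1(1+4t(J+1))$. After scaling, it is an additive score over $\mathbb Z_{n+1}^{tc}$, where we put $f_z=0$ on impossible counts. By Theorem 3.1, its integral over $z$ can be estimated with mean square error at most $CN_1t(J+1)(tc\ln n)^7/n$.

Each $\xi_i$ is a sum of at most $J+2$ distinct blocks. Define $\hat L(\alpha_i,\Phi)$ as the inner product of $w_\Phi$ with the sum of the corresponding estimated blocks. By the Cauchy–Schwarz inequality, its squared error is at most $N_2(J+2)$ times the squared error of the long vector, simultaneously for all $i$ and $\Phi$. This proves the first bound. The loss of a maximizer is at most twice the largest estimation error, which gives the second. □

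## 5. Conclusions

For fixed numbers of agents and decision classes, a team based on class counts can be evaluated on its own training table at the rate of an independent testing table, up to logarithmic factors. The same holds for the choice of $\alpha$, the subteam and the voting method. More generally, Theorem 3.1 shows that dependence on the table through a short sum is sufficient for estimating accuracy, however unstable the classifier is.

The result concerns rates and is not yet a practical procedure. The constants are large, and the randomized estimate needs a number of operations polynomial in $n$, $q$ and $|G|$, which is exponential in $tc$ for teams. Reducts chosen on the whole table are not covered. Neither are the merging of adjacent rules and the closest-rule classification of [18].

Two questions remain open. The best exponent in (1) lies between 1 and 7. It is also unknown whether exponential tail bounds hold, which would replace the factor $N$ in Theorem 4.1 by a power of $\ln(2|\mathcal F|)$.

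## References

[1] Axelrod B., Garg S., Han Y., Sharan V., Valiant G.: "On the statistical complexity of sample amplification". arXiv:2201.04315, 2022.

[2] Bonami A.: "Étude des coefficients de Fourier des fonctions de $L^p(G)$". *Annales de l'Institut Fourier* **20**(2), 1970, 335–402.

[3] Bousquet O., Elisseeff A.: "Stability and generalization". *Journal of Machine Learning Research* **2**, 2002, 499–526.

[4] Chan T.M.: "Approximate nearest neighbor queries revisited". *Discrete and Computational Geometry* **20**, 1998, 359–373.

[5] Devroye L., Györfi L., Lugosi G.: *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[6] Devroye L., Wagner T.J.: "Distribution-free performance bounds for potential function rules". *IEEE Transactions on Information Theory* **25**, 1979, 601–604.

[7] Gastpar M., Nachum I., Shafer J., Weinberger T.: "Fantastic generalization measures are nowhere to be found". *Proc. of ICLR*, 2024.

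[8] Gavinsky D., Kempe J., Kerenidis I., Raz R., de Wolf R.: "Exponential separations for one-way quantum communication complexity, with applications to cryptography". *Proc. of STOC*, 2007, 516–525.

[9] Gröchenig K.: *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.

[10] Johnson W.B., Lindenstrauss J.: "Extensions of Lipschitz mappings into a Hilbert space". *Contemporary Mathematics* **26**, 1984, 189–206.

[11] Nachum I., Urbanke R., Weinberger T.: "Minimax limits of k-fold cross-validation via majority". arXiv:2605.25859, 2026.

[12] Nguyen-Cung T., Nguyen B.T.: "Logarithmic-free moment and generalization bounds for uniformly stable algorithms". arXiv:2608.09870, 2026.

[13] O'Donnell R.: *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] Pawlak Z.: *Rough Sets: Theoretical Aspects of Reasoning about Data*. Kluwer, 1991.

[15] Rogers W.H., Wagner T.J.: "A finite sample distribution-free performance bound for local discrimination rules". *Annals of Statistics* **6**, 1978, 506–514.

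[16] Sabato S., Shalev-Shwartz S.: "Ranking categorical features using generalization properties". *Journal of Machine Learning Research* **9**, 2008, 1083–1114.

[17] Vatutin V.A., Mikhailov V.G.: "Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles". *Theory of Probability and Its Applications* **27**, 1982, 734–743.

[18] Wróblewski J.: "Ensembles of classifiers based on approximate reducts". *Fundamenta Informaticae* **47**(3–4), 2001, 351–360.
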